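# Bayes-optimal measurements and the pointwise Holevo bound for full-rank mixed states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the measurement that exactly minimizes the average loss, for instance the infidelity, when a state from an identifiable $p$-parameter family in finite dimension is estimated from $N$ copies. Bagan, Ballester, Gill, Monras and Muñoz-Tapia conjectured that this measurement is also asymptotically optimal at each fixed state. We work near full-rank states at which the family is smooth, the prior has a continuous positive density and the loss is locally quadratic with a Lipschitz square root. No symmetry is assumed. We prove that the risk is $O(1/N)$ at every such state. The guess is asymptotically normal and attains the Holevo bound on all but a vanishing fraction of any ball whose radius is large compared with $N^{-1/2}$. There are no exceptional points if $p\le3$, or if the optimal Holevo observables commute on average. The same is true for full estimation in any dimension, at states with nondegenerate spectrum, provided the hypotheses hold along the unitary orbit and the prior and loss are smooth around it. For other models with $p\ge4$, exceptional points are not ruled out.

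## I. Introduction

There are two standard ways of deciding how to measure $N$ copies of an unknown quantum state. In the Bayesian approach one fixes a prior and minimizes the average loss over all measurements and guesses. In the pointwise approach one fixes the state and asks for the smallest error as $N\to\infty$, which is given by the Holevo bound [1]. In classical statistics the first procedure also solves the second problem: in regular models, Bayes estimators are asymptotically normal and efficient at every point, whatever the prior [2].

Bagan *et al.* [3] solved the Bayesian problem for qubits with isotropic priors and stated two general conjectures. The first is that the optimal average loss approaches the averaged Holevo bound. The second is that the Bayes-optimal scheme is itself asymptotically optimal in the pointwise sense, so that its performance is insensitive to the prior and to nonlocal features of the loss. Gill [4] proved the lower bound in the first conjecture and gave a heuristic argument for the second. This paper is about the second.

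Later work has concentrated on constructing efficient schemes. The Holevo bound was attained for qubits in [5], and more generally through local asymptotic normality and two-step measurements in [6–8]. Convolution and minimax theorems are proved in [9]. These results do not describe the exact Bayesian optimizer. To our knowledge its pointwise behavior has been determined only when it can be written down, usually thanks to a symmetry, as in [3] and in the work of Guţă and Kahn [10].

The difficulty is that, before a measurement is chosen, there is no likelihood to expand. The optimal measurement is defined only implicitly, by a semidefinite program that couples all parts of the parameter space. The optimal value says little about a given state, because a ball of radius $N^{-1/2}$ has prior weight of order $N^{-p/2}$. A scheme can fail there without changing the leading term of the average loss.

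We use exact optimality to compare the scheme with competitors that differ from it only in a small region. Under local regularity assumptions, which include full rank, this gives a uniform $O(1/N)$ bound on the risk and efficiency at all scales above $N^{-1/2}$ (Theorem 1). It gives efficiency at every point for models with at most three parameters, and wherever the optimal Holevo observables commute on average (Theorem 2). With a further argument it does so for full estimation in any dimension, at nondegenerate states and for smooth data (Theorem 3). The last two cases extend the equatorial and the full qubit models of [3] to arbitrary dimension and to priors without symmetry.

Section II fixes the setting and states the theorems. Section III bounds the risk at finite $N$. Section IV treats the asymptotics of general models, and Sec. V those of full estimation. Section VI describes what remains open. The more technical estimates are proved in the appendices.

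## II. Preliminaries

### A. Schemes and regular points

Let $\Theta\subset\mathbb R^p$ be compact and let $\theta\mapsto\rho(\theta)$ be a continuous injective map into the density matrices on $\mathbb C^d$. The prior $\pi$ is a probability measure on $\Theta$. The loss $L(\theta,\hat\theta)\ge0$ is continuous and vanishes exactly when $\hat\theta=\theta$.

A scheme is a POVM $M$ on $(\mathbb C^d)^{\otimes N}$ with outcomes $\hat\theta\in\Theta$. We write $M(f)=\int f\,dM$. The risk is
$$
\mathcal R_N(\theta)=\operatorname{tr}\big[\rho(\theta)^{\otimes N}M(L(\theta,\cdot))\big].
$$
From now on $M$ denotes, for each $N$, *any* minimizer of $\int\mathcal R_N\,d\pi$. Minimizers exist by weak compactness.

We call an interior point of $\Theta$ *regular* if the following hold on a neighborhood of it.

1. The map $\rho$ is $C^2$, its values are positive definite, and its partial derivatives are linearly independent.
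2. The prior has a continuous positive density $w$.
3. Uniformly, $L(\theta,\hat\theta)=(\hat\theta-\theta)^{\top}G(\theta)(\hat\theta-\theta)+o(|\hat\theta-\theta|^2)$, with $G$ continuous and positive definite. Moreover $\sqrt{L(\cdot,\hat\theta)}$ is Lipschitz, uniformly in $\hat\theta\in\Theta$.

Given condition 1, the infidelity satisfies condition 3. Its square root is a metric [11], and $G$ is one quarter of the quantum Fisher information.

### B. The Holevo bound and the main results

At a regular point, consider Hermitian matrices $x=(x_1,\dots,x_p)$ with $\operatorname{tr}\rho x_j=0$ and $\operatorname{tr}x_j\partial_k\rho=\delta_{jk}$. Put $Z_{jk}=\operatorname{tr}\rho x_jx_k$ and $\Omega=\operatorname{Im}Z$. The Holevo bound is
$$
C^H=\min_x\operatorname{tr}G\Sigma,\qquad 
\Sigma=\operatorname{Re}Z+G^{-1/2}\big|G^{1/2}\Omega G^{1/2}\big|G^{-1/2}. \tag{2.1}
$$
The minimizer is unique and continuous in $\theta$, as shown in Sec. II C. The symbols $x,\Omega,\Sigma$ will refer to it.

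Let $p_\theta$ be the density of the outcome with respect to the measure $\operatorname{tr}M$. The scaled error is $\zeta=\sqrt N(\hat\theta-\theta)$, and the scaled score is $\mathsf s=N^{-1/2}\nabla_\theta\log p_\theta(\hat\theta)$. We measure the departure from efficiency by
$$
\Delta_N(\theta)=W_2\big(\text{law of }\zeta,\ \mathrm{Normal}(0,\Sigma)\big)+\big(\mathbb E_\theta|\mathsf s-\Sigma^{-1}\zeta|^2\big)^{1/2},
$$
where $W_2$ is the quadratic Wasserstein distance. If $\theta_N$ tends to a regular point and $\Delta_N(\theta_N)\to0$, then along $\theta_N$
$$
\zeta\Rightarrow\mathrm{Normal}(0,\Sigma),\qquad N\mathcal R_N\to C^H,\qquad I^N/N\to\Sigma^{-1}. \tag{2.2}
$$
Here $I^N$ is the Fisher information of the outcome. The last two limits express pointwise optimality as it is understood in [3].

**Theorem 1.** *Let $\mathcal K$ be a compact set of regular points and let $\mathcal B_N\subset\mathcal K$ be balls.*

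*(a) $N\mathcal R_N(\theta)$ is bounded uniformly in $N$ and in $\theta\in\mathcal K$.*

*(b) There is a constant $C$ such that, if $\mathcal B_N$ has radius $R/\sqrt N$ with $R$ fixed,*
$$
\limsup_{N\to\infty}\frac1{|\mathcal B_N|}\int_{\mathcal B_N}|N\mathcal R_N-C^H|^2\,d\theta\le\frac C{R^2}.
$$

*(c) If $\sqrt N\,\mathrm{radius}(\mathcal B_N)\to\infty$, the mean of $\Delta_N$ over $\mathcal B_N$ tends to zero.*

**Theorem 2.** *Let $\theta_0$ be regular, and suppose that $p\le3$ or $\Omega(\theta_0)=0$. Then $\Delta_N(\theta_N)\to0$ for every sequence $\theta_N\to\theta_0$.*

The first alternative covers all qubit models. The second holds whenever the symmetric logarithmic derivatives satisfy $\operatorname{Im}\operatorname{tr}\rho\lambda_j\lambda_k=0$, since the optimal $x_j$ are then real linear combinations of them. This is the case for every family of real density matrices.

**Theorem 3.** *Let $\Theta$ parametrize all density matrices on $\mathbb C^d$ affinely. Suppose that $\rho(\theta_0)$ has distinct eigenvalues and that its unitary orbit $\mathcal O$ consists of regular points. Suppose also that $w$ is $C^\infty$ near $\mathcal O$ and $L$ is $C^\infty$ near $\mathcal O\times\mathcal O$. Then $\Delta_N(\theta_N)\to0$ for every sequence $\theta_N\to\theta_0$.*

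Theorem 3 applies, for example, to the infidelity and any prior with a smooth positive density on the full-rank states.

### C. Local variables

Fix a regular point $\theta_0$ and choose linear coordinates in which $G(\theta_0)=1$. For a real antisymmetric matrix $B$ with $\|B\|\le1$, put $Q=1+iB\ge0$ and
$$
q_B(x)=\sum_{jk}Q_{jk}Z_{jk}=\operatorname{tr}\operatorname{Re}Z+\operatorname{tr}B\Omega .
$$
The function minimized in (2.1) is $\max_Bq_B$. Since $\rho>0$, we have $q_B(x)\ge c\sum_j\operatorname{tr}x_j^2$. The function is therefore strongly convex, which gives uniqueness and continuity of the minimizer.

By the minimax theorem we can fix $B$ so that $x$ minimizes $q_B$ and $\operatorname{tr}B\Omega=\operatorname{tr}|\Omega|$. This equality forces $B\Omega=\Omega B=|\Omega|$. Hence $Q$ commutes with $\Omega$, and
$$
Q^{1/2}(|\Omega|+i\Omega)=0. \tag{2.3}
$$
Write $\operatorname{He}Y=(Y+Y^\dagger)/2$. The Lagrange condition for $q_B$ says that $\operatorname{He}[(Qx)_j\rho]$ is a combination of $\rho$ and the $\partial_l\rho$. Taking traces against $1$ and $x_l$ identifies the coefficients:
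$$
\operatorname{He}(Qx\,\rho)=\Sigma\,\nabla\rho\qquad\text{at }\theta_0 . \tag{2.4}
$$

Complete $1,x_1,\dots,x_p$ to a basis $1,x_1,\dots,x_n$ of the Hermitian matrices, with $\operatorname{tr}x_k\partial_j\rho(\theta_0)=0$ for $k>p$. Given a center $\theta_N$ close to $\theta_0$, define
$$
h=\sqrt N(\theta-\theta_N),\qquad \rho_h=\rho(\theta)^{\otimes N},\qquad \ell_h=NL(\theta,\cdot),
$$
$$
X_k=N^{-1/2}\sum_{i=1}^N\big(x_k-\operatorname{tr}\rho(\theta_N)x_k\big)^{(i)} .
$$
We write $\mathbf X=(X_1,\dots,X_n)$, $X=(X_1,\dots,X_p)$ and $m(h)=\operatorname{tr}\rho_h\mathbf X$. Let $\mu$ be the measure $N^{p/2}\pi/w(\theta_0)$ in the variable $h$. Regularity, injectivity and compactness give, for all $h$ and all $s>0$,
$$
c|h|\le|m(h)|\le C|h|,\qquad |\ell_h^{1/2}-\ell_0^{1/2}|\le C|h|,\qquad \mu\{|h|\le s\}\le Cs^p . \tag{2.5}
$$
We say that $h$ is *near* if $\theta$ lies in a small fixed ball around $\theta_0$.

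For operators from $(\mathbb C^d)^{\otimes N}$ into any Hilbert space we put $\langle Y',Y\rangle_h=\operatorname{tr}\rho_hY'^\dagger Y$, with norm $\|\cdot\|_h$. For columns of operators we sum over components. The positive constants $c,C$ are independent of $N$ and of the center, and are locally uniform in $\theta_0$. We always take $N$ large.

## III. Finite number of copies. Uniform bound on the risk

Let $A$ be Hermitian and let $M'$ be any scheme. For small $\epsilon\ge0$,
$$
(1-\epsilon A^2)^{1/2}M(1-\epsilon A^2)^{1/2}+\epsilon AM'A
$$
is again a scheme. Differentiating its average loss at $\epsilon=0$ gives
$$
\operatorname{Re}\int\operatorname{tr}[\rho_hA^2M(\ell_h)]\,d\mu\le\int\operatorname{tr}[\rho_hAM'(\ell_h)A]\,d\mu . \tag{3.1}
$$
This is a form of the optimality condition of Holevo and of Yuen, Kennedy and Lax [12]. It is the only property of $M$ used for Theorems 1 and 2.

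Full rank provides two tools. The first is the domination
$$
\rho_0\le C\int_{|h|\le1}\rho_h\,dh . \tag{3.2}
$$
To prove it, place $\rho(\theta_0)$ inside a simplex of states $\tau_\alpha$, as in the classical simulation method [13]. Then $\rho(\theta)=\sum_\alpha q_\alpha(\theta)\tau_\alpha$, with positive $C^2$ weights. These satisfy $q_\alpha(\theta+v)q_\alpha(\theta-v)\ge e^{-C|v|^2}q_\alpha(\theta)^2$. Expanding the tensor powers and comparing arithmetic and geometric means gives $\rho_h+\rho_{-h}\ge2e^{-C|h|^2}\rho_0$, and (3.2) follows.

The second tool is a family of operator cutoffs that behave almost like numbers. Let $D$ be a diagonal $n\times n$ matrix with entries at least $R$, and let $k$ be a standard Gaussian vector. For $a\in\mathbb R^n$ define
$$
A_a=\mathbb E_k\,e^{ik\cdot D^{-1}(\mathbf X-a)},\qquad \gamma_a(h)=e^{-|D^{-1}(m(h)-a)|^2/2}. \tag{3.3}
$$
The operator $A_a$ is a Hermitian contraction. We call an operator $Y$ *$K$-tame at $h$* if
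$$
\operatorname{tr}(Y^\dagger Y\sigma)\le K^2(\operatorname{tr}\sigma)^{1/4}\qquad\text{whenever }0\le\sigma\le\rho_h .
$$
The least such $K$ is a seminorm in $Y$. The components of $\mathbf X-m(h)$ are $C$-tame, because their fourth moments are bounded.

**Lemma 1.** *There is $\delta_0>0$ such that the following hold for $2/R\le\delta\le\delta_0$, with $C$ independent of $a,h,D,\delta$.*

*(i) For every $h$, $\ \|A_a\|_h+\|(\mathbf X-m(h))A_a\|_h\le C\gamma_a^{1/2}$.*

*(ii) If $h$ is near and $Y$ is $K$-tame at $h$, then for $j=1,2$*
$$
\|Y(A_a^j-\gamma_a^j)\|_h\le C\delta\,\gamma_a^{j/2}\big(\|Y\|_h+Ke^{-\delta^2R^2/2}\big).
$$

*(iii) For the same $h$ and $Y$, and for $z\in\mathbb C^n$, $\ \|Ye^{z\cdot(\mathbf X-m(h))}\|_h\le Ce^{C|z|^2}(K\|Y\|_h)^{1/2}$.*

The proof is in Appendix A.

Take a Naimark dilation $M(f)=V^\dagger fV$. Here $V$ is an isometry, and functions of $\hat\theta$ act as commuting operators on the larger space. In particular $M(f)^2\le M(f^2)$ for real $f$.

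**Proposition 2.** *For $\theta$ in a fixed neighborhood of $\theta_0$, the operator $\ell_h^{1/2}V$ is $C$-tame at $h$.*

*Proof.* Let the center be any point of a small ball $\mathcal U$ around $\theta_0$, and let $0\le\sigma\le\rho_0$. Put $\Gamma=\int\rho_h\,d\mu$ and
$$
\chi=2\int_0^\infty e^{-s\Gamma}\sigma e^{-s\Gamma}ds,\qquad u(h)=\operatorname{tr}\rho_h\chi .
$$
Then $\operatorname{He}(\Gamma\chi)=\sigma$, which is the Lyapunov equation familiar from Personick's estimator [14]. By (3.2) we have $\sigma\le C\Gamma$, so $0\le\chi\le C$. Also $\int u\,d\mu=\operatorname{tr}\sigma$.

Appendix B shows that every moment of the measure $u\,d\mu$ is bounded. The Schwarz inequality then gives, for each $k$,
$$
\int(1+|h|)^ku\,d\mu\le C_k(\operatorname{tr}\sigma)^{1/2}. \tag{3.4}
$$

Apply (3.1) with $A^2=\chi$ and with the scheme $M'$ that always guesses the center. The right side is at most $C\int|h|^2u\,d\mu$. The left side equals
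$$
\operatorname{tr}\sigma M(\ell_0)+\operatorname{Re}\int\langle\chi,M(\ell_h-\ell_0)\rangle_h\,d\mu .
$$
Write $r=N\mathcal R_N$. By (2.5), $\|M(\ell_h-\ell_0)\|_h^2\le C|h|^2(r+|h|^2)$, and moreover $\|\chi\|_h^2\le Cu$. With (3.4) we obtain
$$
\operatorname{tr}\sigma M(\ell_0)\le C(\operatorname{tr}\sigma)^{1/4}\Big[1+\int\frac{r\,d\mu}{(1+|h|)^{p+3}}\Big]^{1/2}. \tag{3.5}
$$

It remains to bound the bracket. Take a smaller concentric ball $\mathcal U'$ and put
$$
\omega(\theta)=1+\sqrt N\operatorname{dist}(\theta,\mathcal U'),\qquad \bar r=\sup_\Theta r/\omega^2<\infty .
$$
Outside $\mathcal U$ we have $r/\omega^2\le C$, because $r\le CN$. For a center in $\mathcal U$ we have $\omega(\theta)\le\omega(\theta_N)(1+|h|)$. Thus (3.5) with $\sigma=\rho_0$ gives $r(\theta_N)\le C[1+\bar r\,\omega(\theta_N)^2]^{1/2}$. It follows that $\bar r\le C(1+\bar r)^{1/2}$, so $\bar r\le C$. The bracket in (3.5) is therefore bounded for all centers in $\mathcal U'$. ∎

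Taking $\sigma=\rho_h$ in Proposition 2 proves Theorem 1(a).

## IV. Asymptotics: General models

From now on $\theta_N\to\theta_0$. The symbol $o(1)$ refers to $N\to\infty$, uniformly for bounded $h$ and $a$. On bounded sets the density of $\mu$ tends to one and $m(h)\to(h,0)$.

### A. The excess

Put $t=\sqrt N(\hat\theta-\theta_N)$ and $T=\ell_0^{1/2}\,t/|t|$, with $T=0$ if $t=0$. Then $|T|$ is comparable to $|t|$, and $T-t\to0$ uniformly for bounded $t$. Uniformly over all outcomes,
$$
\big|\ell_h-|T-h|^2\big|\le o(1)\,(1+|T|^2). \tag{4.1}
$$
For bounded $T$ this follows from the expansion of the loss. For large $T$ it follows from (2.5), since $|T|^2=\ell_0$.

Define
$$
\mathcal DY=Q^{1/2}(TY-YX),\qquad e_N(h)=\|\mathcal DV\|_h^2 .
$$
We call $e_N$ the *excess*. By Proposition 2 and (4.1), $\mathcal DV$ is $C$-tame on any bounded set of $h$ once $N$ is large, with $C$ independent of the set.

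The next lemma, proved in Appendix C, reduces all three theorems to estimates on the excess.

**Lemma 3.** *We have $|N\mathcal R_N-C^H|\le C\sqrt{e_N(h)}+o(1)$. Moreover, for each $\epsilon>0$ there is $\epsilon'>0$ with the following property. On any bounded set of $h$ and for $N$ large, $e_N(h)\le\epsilon'$ implies $\Delta_N(\theta_N+h/\sqrt N)\le\epsilon$.*

To connect the excess with the loss, write $\xi=X-h$ and $T'=T-h$. Equation (2.4) implies
$$
\Sigma\nabla_h\rho_h=\operatorname{He}[(Q\xi+\varepsilon_h)\rho_h],\qquad \|\varepsilon_h\|_h=o(1). \tag{4.2}
$$
Indeed, let $\tilde x$ be $x$ centered in $\rho=\rho(\theta)$. The one-copy operators $[\Sigma\nabla\rho-\operatorname{He}(Q\tilde x\rho)]\rho^{-1}$ have mean zero and tend to zero. Up to an additive $o(1)$ constant, $\varepsilon_h$ is $N^{-1/2}$ times their sum over the copies.

Since the components of $T$ commute, expanding the inner product gives
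$$
\begin{aligned}
\langle\mathcal DY',\mathcal DY\rangle_h={}&\langle T'Y',T'Y\rangle_h-2\sum_j\operatorname{tr}\big[Y'^\dagger T'_jY\operatorname{He}((Q\xi)_j\rho_h)\big]\\
&+\sum_{jk}Q_{jk}\operatorname{tr}[Y'^\dagger Y\xi_k\rho_h\xi_j].
\end{aligned}
$$
Let $Y,Y'$ be contractions, independent of $h$, with $\|TY\|_h$ and $\|TY'\|_h$ bounded. Inserting (4.2), we find
$$
\langle T'Y',T'Y\rangle_h=\langle\mathcal DY',\mathcal DY\rangle_h+2\operatorname{div}_h\Sigma\langle Y',T'Y\rangle_h+\operatorname{tr}(Y'^\dagger Y\,\Xi_h)+o(1), \tag{4.3}
$$
where $\Xi_h=2(\operatorname{tr}\Sigma)\rho_h-\sum_{jk}Q_{jk}\xi_k\rho_h\xi_j$. The operator $\Xi_h$ does not depend on the scheme, and (4.3) holds with any commuting observables in place of $T$.

### B. A differential inequality

Fix a large $R$. In (3.3) let the first $p$ entries of $D$ be $R$ and the others $N^{1/4}$. Take $a\in\mathbb R^p$, padded with zeros. Then $\gamma_a(h)\to e^{-|h-a|^2/2R^2}$, and we keep the symbol $\gamma_a$ for the limit. Define
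$$
\mathcal E_N(a,h)=\operatorname{Re}\langle(\mathcal DV)A_a^2,\mathcal DV\rangle_h,\qquad
\mathcal Y_{N,j}(a,h)=\operatorname{Re}\langle VA_a^2,(Q^{1/2}\mathcal DV)_j\rangle_h .
$$
Let $e$ be any subsequential weak-* limit of $e_N$ on bounded sets. Along a further subsequence, $\mathcal E_N$ and $\mathcal Y_N$ have weak-* limits $\mathcal E$ and $\mathcal Y$. Lemma 1 and the concavity of the square root give
$$
e\le C,\qquad|\mathcal E-\gamma_a^2e|\le C\delta\gamma_a\big[e+\exp(-\delta^2R^2/2)\big],\qquad|\mathcal Y|\le C\gamma_a^{1/2}\sqrt e , \tag{4.4}
$$
with $C$ independent of $R$.

**Proposition 4.** *As a distribution in $a$,*
$$
\int\big[\mathcal E+2\operatorname{div}_a(|\Omega|\mathcal Y)\big]\,dh\le0 . \tag{4.5}
$$

*Proof.* Write $A=A_a$ and fix $\epsilon>0$. Appendix D constructs an isometry $V_0$ and commuting observables $T_0$ such that, with $\mathcal D_0Y=Q^{1/2}(T_0Y-YX)$,
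$$
\|T_0V_0A\|_h\le C_{\epsilon,a}(1+|h|)\gamma_a^{1/2}\quad\text{for all }h, \tag{4.6}
$$
$$
\|\mathcal D_0(V_0A)\|_h^2\le p\epsilon\|A\|_h^2+o(1). \tag{4.7}
$$
It also shows that
$$
\big\|Q^{1/2}\big([X,A^2]-2|\Omega|\nabla_aA^2\big)\big\|_h=o(1). \tag{4.8}
$$
Let $M'$ apply $V_0$, measure $T_0$, and guess $\theta_N+T_0/\sqrt N$. If $|T_0|>N^{1/4}$, it guesses $\theta_N$ instead. Its scaled loss is always at most $C(|T_0|^2+|h|^2)$. For bounded $h$ it is at most $(1+o(1))|T_0-h|^2$.

We use this $M'$ in (3.1) and first discard large $h$. At near points $\gamma_a(h)\le C_{a,R}\,e^{-c|h|^2/R^2}$. There both integrands are bounded by a polynomial in $|h|$ times $\gamma_a$, by Proposition 2, Lemma 1(ii) and (4.6). At all other points $\gamma_a\le e^{-c\sqrt N}$, and the integrands are $O(N\gamma_a^{1/2})$. Restricting both integrals to $|h|\le s$ therefore causes an error that vanishes as $N\to\infty$ and then $s\to\infty$.

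On $|h|\le s$ we replace $d\mu$ by $dh$. On the left we also replace $\ell_h$ by $|T-h|^2$, using (4.1) and Lemma 1(ii). We then apply (4.3) to $(Y',Y)=(VA^2,V)$ on the left and to $(V_0A,V_0A)$ on the right.

In both cases $Y'^\dagger Y=A^2$, so the terms containing $\Xi_h$ cancel. The divergences give integrals over $|h|=s$, which are negligible by Lemma 1(i). Up to the errors described,
$$
\operatorname{Re}\int_{|h|\le s}\langle\mathcal D(VA^2),\mathcal DV\rangle_h\,dh\le\int_{|h|\le s}\|\mathcal D_0(V_0A)\|_h^2\,dh\le C\epsilon R^p+o(1).
$$
Finally,
$$
\mathcal D(VA^2)=(\mathcal DV)A^2+VQ^{1/2}[X,A^2].
$$
By (4.8), the left integrand is $\mathcal E_N+2\operatorname{div}_a(|\Omega|\mathcal Y_N)+o(1)$. Integrate against a nonnegative test function of $a$, and let $N\to\infty$, $s\to\infty$ and $\epsilon\to0$, in this order. ∎

Let $\nu>0$ be an integrable Lipschitz function on $\mathbb R^p$ with $|\nabla\nu|\le\nu/R$. By (4.4) and approximation, $\nu$ can be used as a test function in (4.5). For each fixed $j>0$, the integral $\int\nu(a)\gamma_a^j(h)\,da$ is comparable to $R^p\nu(h)$. Fix a small $\delta$ in (4.4) and apply the Schwarz inequality to the term containing $\mathcal Y$. For all large $R$ this gives
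$$
\int\nu e\ \le\ C\int\frac{|\Omega\nabla\nu|^2}{\nu}+C\exp(-cR^2)\int\nu . \tag{4.9}
$$
If $\mathcal Y=0$, the first term on the right is absent.

### C. Proofs of Theorems 1 and 2

With $\nu(a)=\exp(-|a|/R)$, inequality (4.9) shows that the mean of $e$ over $|h|\le R$ is at most $C/R^2$. The sequence of centers and the limit $e$ were arbitrary. Lemma 3 therefore gives Theorem 1(b).

The functions $\Delta_N$ are uniformly bounded on compact sets of regular points. This follows from part (a) and the fact that $I^N/N$ is at most the quantum Fisher information. By Lemma 3 and Markov's inequality, the mean of $\Delta_N$ over a ball of radius $R/\sqrt N$ tends to zero as $N\to\infty$ and then $R\to\infty$. This holds uniformly over centers in $\mathcal K$. Averaging over centers in $\mathcal B_N$ proves Theorem 1(c).

For Theorem 2 it suffices to show that every limit $e$ vanishes. Indeed, (3.2) then gives
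$$
e_N(0)\le C\int_{|h|\le1}e_N\,dh\to0,
$$
and Lemma 3 applies.

If $\Omega=0$, take $\nu(a)=\exp(-|a|/R)$ in (4.9) and let $R\to\infty$.

If $p\le3$ and $\Omega\ne0$, then $\Omega$ has rank two. Write $a=(a',a'')$, where $a'\in\mathbb R^2$ lies in the range of $\Omega$ and $a''$ has dimension at most one. Put $\alpha=R^{-3/2}$, $R'=R\exp(R^{7/4})$ and
$$
\phi(a')=\min\{1,(R/|a'|)^\alpha\}\exp(-|a'|/R'),\qquad \nu=\phi(a')^2\exp(-|a''|/2R).
$$
For large $R$ this weight is admissible, and
$$
\int_{\mathbb R^2}|\nabla\phi|^2\le C\alpha+C(R/R')^{2\alpha}\le CR^{-3/2}.
$$
The right side of (4.9) is thus at most $CR^{-1/2}+CRR'^2\exp(-cR^2)$, which tends to zero. Since $\nu\to1$ locally uniformly, $e=0$. ∎

### D. Other priors, other losses and the posterior

Theorem 1 has two consequences that hold for any number of parameters.

**Corollary 5.** *(i) Let $\pi'$ be an absolutely continuous prior supported on a compact set of regular points. Let $L'$ be another loss satisfying our assumptions there, with the same $G$. Then $N$ times the average loss of $M$ for $(\pi',L')$ tends to $\int C^Hd\pi'$.*

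*(ii) Suppose that $\pi$-almost every point is regular and that $\theta$ is drawn from $\pi$. Then the total variation distance between the posterior law of $\zeta$ and $\mathrm{Normal}(0,\Sigma(\hat\theta))$ tends to zero in probability.*

*Proof.* The scaled risk for $L'$ is bounded by Theorem 1(a) and converges in measure to $C^H$ by Theorem 1(c). This proves (i).

For (ii), Theorem 1(a) allows us to restrict $\hat\theta$ to a compact set of regular points and $\zeta$ to a large ball, losing arbitrarily little probability. Put
$$
q_{\hat\theta}(\zeta)=p_{\hat\theta-\zeta/\sqrt N}(\hat\theta)\exp\big[\tfrac12\zeta^\top\Sigma(\hat\theta)^{-1}\zeta\big].
$$
Its gradient is $q_{\hat\theta}\,[\Sigma(\hat\theta)^{-1}\zeta-\mathsf s]$. By Theorem 1(c), this tends to zero in $L^1$ of the measure $N^{-p/2}\operatorname{tr}M(d\hat\theta)\,d\zeta$. The Poincaré inequality on the ball shows that $q_{\hat\theta}$ is asymptotically constant in $\zeta$ in the same norm. Since $w$ is continuous, (ii) follows. ∎

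## V. Asymptotics: Full estimation

We now assume the hypotheses of Theorem 3. We shall prove that, for fixed $h$ and $s$,
$$
\|1_{\{|T|\le s\}}\mathcal DV\|_h\to0. \tag{5.1}
$$
The outcomes with $|T|>s$ contribute at most $Cs^{-1}\|TVA_a^2\|_h\sqrt{e_N}=O(1/s)$ to $\mathcal Y_N$. Hence (5.1) implies $\mathcal Y=0$, and Theorem 3 follows from (4.9) exactly as in the case $\Omega=0$.

To prove (5.1), we solve the Bayesian problem in each irreducible block up to an error smaller than any prescribed power of $1/N$.

### A. Reduction to one block

We use an eigenbasis of $\rho(\theta_N+h/\sqrt N)$ with decreasing eigenvalues, chosen to converge as $N\to\infty$. Schur–Weyl duality gives $\rho^{\otimes N}=\bigoplus_\lambda U_\lambda(\rho)\otimes1$. Here $U_\lambda$ is the irreducible representation of highest weight $\lambda$, and its dimension $d_\lambda$ is at most polynomial in $N$.

Compress $M$ to a block and take the normalized trace over the multiplicity space. This gives a POVM $M_\lambda$. The average loss is a sum over $\lambda$, so each $M_\lambda$ minimizes its own term. The square of the left side of (5.1) decomposes in the same way.

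The *height* $\mathcal N$ of a weight is the number of simple roots that must be subtracted from $\lambda$ to reach it. Under $\rho_h$, the mean square distance from $\lambda/N$ to the spectrum is at most $d/N$ [15, Theorem 1.1]. Within a block, the eigenvalues of $\rho_h$ decrease geometrically with the height, while their number grows polynomially.

Since $\mathcal DV$ is tame, we may therefore discard atypical $\lambda$ and large heights. It suffices to take any sequence $\lambda$ within $O(\sqrt N)$ of $N$ times the spectrum, and unit vectors $\phi$ of bounded height, and to prove
$$
\int_{|T|\le s}\langle b_j\phi|M_\lambda(d\hat\theta)|b_j\phi\rangle\to0,\qquad b=Q^{1/2}(T-X). \tag{5.2}
$$

Drop the index on $U_\lambda$, let $J$ be its differential, and put $J_{ij}=J(|i\rangle\langle j|)$. Let $r_1>\dots>r_d$ be the eigenvalues of $\rho(\theta_0)$. We use the standard oscillator limit (see [6]). The subspaces of bounded height can be identified with subspaces of a Fock space so that
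$$
N^{-1/2}J_{ij}\to\sqrt{r_i-r_j}\;a_{ij}\quad(i<j),\qquad N^{-1/2}(J_{ii}-\lambda_i)\to0,
$$
where the $a_{ij}$ are independent annihilation operators. This follows by applying the commutation relations to ordered monomials in the lowering operators, acting on the highest weight vector $|\lambda\rangle$.

Put $\bar\lambda=\operatorname{diag}(\lambda/N)$ and $y=\sqrt N(\rho-\bar\lambda)$. Define the operator matrix $\hat y$ by $\operatorname{tr}\hat ya=\sqrt N[J(a)/N-\operatorname{tr}\bar\lambda a]$. With $d\rho$ the Lebesgue measure on states, let
$$
\mathcal T(f)=c_\lambda^{-1}\int f(\rho)U(\rho)\,d\rho,\qquad \Lambda=\mathcal T(1+|y|^2),
$$
where $c_\lambda$ is chosen so that $\mathcal T(1)=1$. The map $\mathcal T$ is positive and covariant, and $\mathcal T(f)^2\le\mathcal T(f^2)$ for real $f$.

**Lemma 6.** *(i) Outside any fixed neighborhood of $\mathcal O$, $\|U(\rho)\|/c_\lambda$ is uniformly exponentially small.*

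*(ii) For every polynomial $q$, $\mathcal T(q(y))$ converges on vectors of bounded height. If $q$ is quadratic, the limit is the symmetrically ordered $q(\hat y)$ plus a constant that depends only on the second-order part of $q$.*

*(iii) $\Lambda\ge c\,\mathcal N$.*

*(iv) On the orthogonal complement of $|\lambda\rangle$, $\ \sum_{i<j}J_{ij}^\dagger J_{ij}\ge cN$.*

The proof is in Appendix E.

The POVM $M_\lambda$ minimizes $\int\operatorname{tr}W_{\hat\theta}M_\lambda(d\hat\theta)$, where
$$
W_{\hat\theta}=c_\lambda^{-1}\int NL(\theta,\hat\theta)\,U(\rho(\theta))\,\pi(d\theta).
$$
Let $\eta$ be a smooth unitarily invariant cutoff that equals one near $\mathcal O$ and is supported close to it. By Lemma 6(i), $W_{\hat\theta}=\mathcal T(\eta wNL(\cdot,\hat\theta))$ up to an exponentially small error.

### B. The dual problem

In this section a sequence of functions is called *smooth* if each derivative, including the zeroth, is bounded uniformly in $N$. A function $f(g)$ on the unitary group that is right invariant under diagonal unitaries defines a function of $\rho$ near $\mathcal O$, through the ordered eigenbasis of $\rho$. If $f$ is smooth, the inequality $\mathcal T(\cdot)^2\le\mathcal T(\cdot^2)$ gives
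$$
\|[\mathcal T(\eta f)-f(g)]U(g)\psi\|^2\le CN^{-1}\langle\psi|\Lambda|\psi\rangle . \tag{5.3}
$$

Every guess can be written as $\rho(\hat\theta)=g(\bar\lambda+z/\sqrt N)g^\dagger$, with $z$ diagonal and the eigenvalues in decreasing order. For a smooth real function $\upsilon$ of the kind just described, put
$$
H_\upsilon(g,z)=U(g)^\dagger\,\mathcal T\big(\eta\,[wNL(\cdot,\hat\theta)-\upsilon]\big)\,U(g).
$$
This operator is at least $c\mathcal T(|y-z|^2)-C$.

The Hoffman–Wielandt inequality gives $|y-z|\ge|z|-\sqrt N|\operatorname{spec}\rho-\bar\lambda|$. The operator $\mathcal T(N|\operatorname{spec}\rho-\bar\lambda|^2)$ is a scalar, and this scalar is at most $\langle\lambda|\Lambda|\lambda\rangle\le C$. Therefore
$$
H_\upsilon(g,z)\ge c(\Lambda+|z|^2)-C . \tag{5.4}
$$
For bounded $z$, every derivative of $H_\upsilon$ in $(g,z)$ lies between $-C\Lambda$ and $C\Lambda$. To see this, move $g$ inside $\mathcal T$ by covariance, and use that $L$ is smooth and vanishes to second order on the diagonal.

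Suppose that $g$, $z$ and $\upsilon(g)$ converge. By Taylor's formula and Lemma 6(ii), $H_\upsilon$ converges on vectors of bounded height to
$$
H_\infty=w\,(\hat y-z)^\top G\,(\hat y-z)+\text{const}. \tag{5.5}
$$
Here $w$ and $G$ are taken at the limiting point of $\mathcal O$, in the rotated frame, and the constant does not depend on $z$.

By (5.4) and Lemma 6(iii), unit vectors of bounded energy have convergent subsequences. If $\psi_N\to\psi$, then
$$
\liminf\langle\psi_N|H_\upsilon|\psi_N\rangle\ge\langle\psi|H_\infty|\psi\rangle . \tag{5.6}
$$
This follows by adding a constant to make $H_\upsilon$ positive, expanding $\langle\psi_N-\phi|H_\upsilon|\psi_N-\phi\rangle\ge0$, and optimizing over $\phi$ of bounded height. The min-max principle now shows that each low eigenvalue converges.

The off-diagonal entries of $\hat y$ are oscillators and its diagonal vanishes in the limit. Thus $H_\infty$ is a displaced positive definite oscillator. Its ground state is simple, and its ground energy is a constant plus a positive definite quadratic form in $z$.

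It follows that $H_\upsilon$ has a uniform spectral gap for bounded $z$. Differentiating the resolvent formula, and using (5.4) and the bounds on the derivatives, shows that its ground energy and ground projection are smooth. The ground energy therefore converges in $C^2$ as a function of $z$. It has a unique global minimizer $z_\upsilon(g)$, which is smooth and tends to zero. Denote the minimum by $E_\upsilon(g)$ and the corresponding projection by $\Pi_\upsilon(g)$. Both are smooth, and $\operatorname{tr}\Pi_\upsilon\Lambda\le C$.

We now correct $\upsilon$ so as to make $E_\upsilon$ small. Suppose that $E_\upsilon=N^{-\alpha}f$, with $f$ smooth and $\alpha\ge0$. The function $E_{\upsilon+\tau f}$ is jointly smooth in $g$ and $\tau\in[0,1]$. First-order perturbation theory and (5.3) give
$$
\partial_\tau E_{\upsilon+\tau f}=-f+O(N^{-1/2}).
$$
Hence $N^\alpha E_{\upsilon+N^{-\alpha}f}$ is both smooth and $O(N^{-1/2})$. By interpolation of derivatives, it is $N^{-1/4}$ times a smooth function.

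Starting from $\upsilon=0$, finitely many such steps give $E_\upsilon=O(N^{-k})$ for any prescribed $k$. For this $\upsilon$,
$$
K_{\hat\theta}:=W_{\hat\theta}-\mathcal T(\eta\upsilon)+CN^{-k}\ge0\qquad\text{for all }\hat\theta\in\Theta. \tag{5.7}
$$

### C. A matching POVM

We next assemble the ground projections into a POVM. It is a deformation of the highest weight measurement of [3,16]. For smooth $f$ put
$$
\mathcal P(f)=d_\lambda\int f(g)\,U(g)\Pi_\upsilon(g)U(g)^\dagger\,dg .
$$
Let $\|F\|_2^2=\operatorname{tr}F^\dagger F/d_\lambda$. Call a sequence of Hermitian operators $F$ smooth if all derivatives of $F_g=U(g)^\dagger FU(g)$ are bounded in this norm. Its symbol $f_F(g)=\langle\lambda|F_g|\lambda\rangle$ is then smooth, by Schur orthogonality and Sobolev embedding.

The operator $\mathcal P(f)$ is smooth. Indeed, conjugating it translates the function $f\Pi_\upsilon$, whose derivatives are bounded in trace norm. Expand these derivatives in Peter–Weyl series, and apply to each term the bound
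$$
\Big\|d_\lambda\int\varphi(g)U(g)\sigma U(g)^\dagger dg\Big\|\le\|\varphi\|_\infty\|\sigma\|_1,
$$
which follows from Schur orthogonality.

For smooth $F$, Lemma 6(iv) and $J_{ij}|\lambda\rangle=0$ for $i<j$ give
$$
\int\|(F_g-f_F(g))|\lambda\rangle\|^2dg\le\frac CN\sum_{i<j}\int\|[J_{ij},F_g]|\lambda\rangle\|^2dg\le\frac CN .
$$
Combined with (5.3), this yields $\|F-\mathcal T(\eta f_F)\|_2\le CN^{-1/2}$.

Let $F'$ be another smooth operator. These estimates, and (5.3) applied to the ground states, show that both $\operatorname{tr}(FF')/d_\lambda$ and $\operatorname{tr}(\mathcal P(f_F)F')/d_\lambda$ equal $\int f_Ff_{F'}\,dg+O(N^{-1/2})$. Choosing $F'=F-\mathcal P(f_F)$ gives $\|F'\|_2\le CN^{-1/4}$. By interpolation, $N^{1/8}F'$ is smooth.

We iterate this step, starting from $F=1$. Since $d_\lambda$ is polynomially bounded, we obtain a function $f=1+O(N^{-1/8})$ with $\|\mathcal P(f)-1\|\le N^{-k}$. Assign the positive elements
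$$
(1-N^{-k})\,d_\lambda f(g)\,U(g)\Pi_\upsilon(g)U(g)^\dagger dg
$$
to the guesses $(g,z_\upsilon(g))$, and assign the rest of the identity to any guess. The resulting POVM $M'$ has $\int\operatorname{tr}K_{\hat\theta}M'(d\hat\theta)\le Cd_\lambda N^{1-k}$.

The difference $K_{\hat\theta}-W_{\hat\theta}$ does not depend on $\hat\theta$. For $k$ large enough, the optimality of $M_\lambda$ therefore implies
$$
\int\operatorname{tr}K_{\hat\theta}\,M_\lambda(d\hat\theta)\to0. \tag{5.8}
$$

### D. Proof of Theorem 3

Consider guesses with $|T|\le s$. The arguments leading to (5.5) and (5.6) apply with $g=1$ and with $z$ a bounded Hermitian matrix. Thus $K_{\hat\theta}\ge c\Lambda-C$, and along subsequences $K_{\hat\theta}$ converges to $w|t-X|^2$ plus a constant independent of $t$. Here $w=w(\theta_0)$.

At $z=0$ the limiting ground energy is zero, because $E_\upsilon\to0$ and $z_\upsilon\to0$. For this value of $z$ the ground energy of $|t-X|^2$ is $\operatorname{tr}|\Omega|$, since $[X_j,X_l]=2i\Omega_{jl}$ in the limit. The limit of $K_{\hat\theta}$ is therefore
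$$
w\big(|t-X|^2-\operatorname{tr}|\Omega|\big)=w\sum_jb_jb_j^\dagger .
$$
It follows that, uniformly for $|T|\le s$,
$$
|b_j\phi\rangle\langle b_j\phi|\le w^{-1}K_{\hat\theta}+o(1). \tag{5.9}
$$
Otherwise there would be unit vectors violating (5.9) by a fixed amount. They would have bounded energy, and by (5.6) a limit $\psi$ would satisfy $|\langle\phi|b_j^\dagger\psi\rangle|>\|b_j^\dagger\psi\|$, which is impossible.

Lemma 6(iii) also gives $1\le K_{\hat\theta}+CP$, where $P$ projects onto a suitable subspace of bounded height. By (5.7) and (5.8), $\operatorname{tr}M_\lambda(|T|\le s)$ is bounded. Integrating (5.9) against $M_\lambda$ now proves (5.2), and with it Theorem 3. ∎

## VI. Conclusions

At regular points, an exactly Bayes-optimal measurement has risk of order $1/N$, and it is efficient on all but a vanishing fraction of any window wider than $N^{-1/2}$. For any number of parameters this gives the insensitivity to the prior and the loss expected in [3,4], in the form of Corollary 5. The conjecture holds at every regular point when $p\le3$ or $\Omega=0$. It also holds for full estimation at nondegenerate states, under the smoothness assumptions of Theorem 3.

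We have not proved it at every point of a general model with $p\ge4$. The obstacle can be seen in (4.5), which is a smoothed form of the inequality
$$
|v|^2+\operatorname{div}v\le0,
$$
with the divergence taken along the range of $\Omega$. This is the inequality behind the Stein phenomenon [17,18]. It has only the zero solution in two dimensions, but $v=-a/(1+|a|^2)$ solves it in three or more. Once $\Omega$ has rank at least four, further information about the optimizer is needed. Section V obtains it from the block structure of the full model.

States of deficient rank are also outside our results, because (3.2) and Lemma 1 use $\rho>0$. For the same reason we make no claim about the contribution of the boundary of the state space to the average loss.

## Appendix A: Proof of Lemma 1

Put $\boldsymbol\xi=\mathbf X-m(h)$ and $v=D^{-1}(m(h)-a)$. Shifting the contour $k\to k+iv$ in (3.3) gives
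$$
A_a=\gamma_a\,\mathbb E_k\,e^{z\cdot\boldsymbol\xi},\qquad z=D^{-1}(ik-v),\qquad\gamma_a=e^{-|v|^2/2}. \tag{A1}
$$
For $z,z'\in\mathbb C^n$ let $S=e^{z\cdot\boldsymbol\xi}e^{z'\cdot\boldsymbol\xi}$ and $\tau=|z|+|z'|$. The operator $S$ is a tensor power $S_1^{\otimes N}$. We have
$$
\operatorname{tr}S_1\rho(\theta)S_1^\dagger\le e^{C\tau^2/N}.
$$
For $\tau\le\sqrt N$ this holds because the first-order term has mean zero. For larger $\tau$ it follows from $\|S_1\|\le e^{C\tau/\sqrt N}$. Hence $\|S\|_h\le e^{C\tau^2}$ for every $h$. Cauchy's estimate gives $\|\boldsymbol\xi e^{z\cdot\boldsymbol\xi}\|_h\le Ce^{C|z|^2}$. Inserting these bounds in (A1) proves (i).

Now let $h$ be near and normalize $K=1$, so that $\|Y\|_h\le1$. The operator
$$
\beta=\rho_h^{-1/2}S\rho_hS^\dagger\rho_h^{-1/2}
$$
is positive and is a tensor power. Under $\rho_h$, its logarithm is a sum of $N$ independent variables. Each is bounded by $C\tau/\sqrt N$, and by the same two-case argument each has mean $O(\tau^2/N)$. Hoeffding's lemma gives $\operatorname{tr}\rho_h\beta^q\le e^{Cq^2\tau^2}$ for $q\ge1$.

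Let $P$ be the spectral measure of $\beta$, and define the positive measure
$$
\varrho(\cdot)=\operatorname{tr}[Y^\dagger Y\rho_h^{1/2}P(\cdot)\rho_h^{1/2}].
$$
Its total mass is $\|Y\|_h^2$ and its first moment is $\|YS\|_h^2$. Tameness and Markov's inequality with exponent $8q$ give
$$
\varrho(s,\infty)\le s^{-2q}e^{Cq^2\tau^2}.
$$
Thus $\int s^qd\varrho\le2e^{Cq^2\tau^2}$. Hölder's inequality with $q=1/\epsilon$ yields
$$
\|YS\|_h\le Ce^{C\tau^2/\epsilon}\|Y\|_h^{1-\epsilon},\qquad0<\epsilon\le\tfrac12 . \tag{A2}
$$
Taking $\epsilon=1/2$ proves (iii).

Next we claim that
$$
\|Y(S-1)\|_h\le C\tau\epsilon^{-1/2}e^{C\tau^2/\epsilon}\|Y\|_h^{1-\epsilon}. \tag{A3}
$$
For $\tau\ge\sqrt\epsilon$ this is immediate from (A2). For smaller $\tau$, multiply $(z,z')$ by a complex variable and apply the Schwarz lemma on the disc of radius $\sqrt\epsilon/\tau$.

Choose $\epsilon=(\delta R)^{-2}$ and use (A1) once or twice, with independent $k,k'$. Then $\tau\epsilon^{-1/2}\le\delta(|k|+|k'|+2|v|)$. For $\delta$ small, averaging (A3) gives
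$$
\|Y(A_a^j-\gamma_a^j)\|_h\le C\delta\gamma_a^{j/2}\|Y\|_h^{1-\epsilon}.
$$
Finally, $s^{1-\epsilon}\le3s+e^{-1/(2\epsilon)}$ for $0\le s\le1$, as one sees by comparing $s$ with $e^{-1/\epsilon}$. This proves (ii). ∎

## Appendix B: Localization of $\chi$

We prove that, for $r$ between a large constant and a small multiple of $\sqrt N$,
$$
\int_{|m(h)|\ge r}u\,d\mu\le Ce^{-c\sqrt r}. \tag{B1}
$$
Since $|m(h)|\le C\sqrt N$ and $\int u\,d\mu\le1$, this bounds all moments of $u\,d\mu$.

Take all entries of $D$ equal to $R=\sqrt r$. Define
$$
\nu(a)=\min\{1,e^{(|a|-r)/R}\},\qquad F=(2\pi R^2)^{-n/2}\int_{\mathbb R^n}\nu(a)A_a\,da .
$$
By Fourier inversion, the same integral with $\nu$ replaced by $1$ is the identity. For fixed $j>0$, the quantity $R^{-n}\int\nu\gamma_a^j\,da$ is comparable to $\nu(m(h))$.

The Lyapunov equation and Lemma 1(i) give
$$
\operatorname{Re}\int\langle\chi^{1/2},\chi^{1/2}F\rangle_h\,d\mu=\operatorname{tr}F\sigma\le\|F\|_0\le Ce^{-\sqrt r}. \tag{B2}
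$$

If $|m(h)|\le2r$, then $h$ is near. The bounded operator $\chi^{1/2}$ is tame. By Lemma 1(ii) with a small fixed $\delta$, the real part of the integrand in (B2) is at least
$$
c\,\nu(m(h))\,u(h)-Ce^{-cr}.
$$
This region has $\mu$-measure at most $Cr^p$.

If $|m(h)|>2r$, we use that $1-\nu$ is supported in $|a|\le r$. Lemma 1(i) gives $\|1-F\|_h\le Ce^{-c|m(h)|}$, so the real part of the integrand is at least $u(h)-Ce^{-c|m(h)|}$. By (2.5) these errors integrate to $O(e^{-cr})$.

Inserting both lower bounds in (B2) proves (B1). ∎

## Appendix C: Proof of Lemma 3

Recall that $T'=T-h$ and $\xi=X-h$. The constants below do not depend on $h$.

*Second moment.* Since the components of $T$ commute, (4.1) gives
$$
\|Q^{1/2}T'V\|_h^2=\mathbb E_h|T'|^2=N\mathcal R_N+o(1).
$$
On the other hand, $\|Q^{1/2}\xi\|_h^2\to q_B(x)=\operatorname{tr}\Sigma=C^H$. The triangle inequality proves the first assertion of the lemma.

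*Characteristic function.* For $k\in\mathbb R^p$ put $b=\frac12k\cdot Q\xi$ and $\beta=\frac12k\cdot QT'$, so that $\beta+\beta^\dagger=k\cdot T'$. Define
$$
S_\pm=e^{\pm i(1-s)b},\qquad\Phi(s)=\langle VS_-,e^{isk\cdot T'}VS_+\rangle_h .
$$
With $Y=\beta V-Vb=\frac12k\cdot Q^{1/2}\mathcal DV$, differentiation gives
$$
\Phi'(s)=i\langle VS_-,e^{isk\cdot T'}YS_+\rangle_h+i\langle YS_-,e^{isk\cdot T'}VS_+\rangle_h .
$$
By Lemma 1(iii), $|\Phi(1)-\Phi(0)|\le C_ke_N^{1/4}$.

The value $\Phi(1)$ is the characteristic function of $T'$. The value $\Phi(0)=\operatorname{tr}\rho_he^{ib^\dagger}e^{ib}$ factorizes over the copies, and a second-order expansion gives
$$
\Phi(0)=\exp\big\{-\tfrac12\operatorname{tr}\rho_h\big((b+b^\dagger)^2+[b^\dagger,b]\big)\big\}+o(1)=e^{-k^\top\Sigma k/2}+o(1).
$$
The last step uses $\operatorname{tr}\rho_h[b^\dagger,b]\to k^\top|\Omega|k$, which follows from $B\Omega=\Omega B=|\Omega|$.

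*Score.* Let $f$ be a real function of the outcome with $\mathbb E_hf^2\le1$. By (4.2),
$$
\mathbb E_h[f\,\Sigma\mathsf s]=\operatorname{Re}\langle fV,VQ\xi\rangle_h+o(1)=\mathbb E_h[fT']+O(\sqrt{e_N})+o(1).
$$
Hence $\mathbb E_h|\Sigma\mathsf s-T'|^2\le Ce_N+o(1)$.

Suppose that the second assertion fails for some $\epsilon$. A diagonal choice gives a sequence of pairs $(N,h)$ along which $\Delta_N>\epsilon$, while $e_N(h)$ and all the $o(1)$ terms tend to zero. Along it $T'$ converges to $\mathrm{Normal}(0,\Sigma)$ in law and in second moment, and hence in $W_2$.

In particular $|T'|^2$ is uniformly integrable. For every $s$, the properties of $T$ stated before (4.1) give
$$
|T'-\zeta|\le o(1)+C|T'|\,1_{\{|T'|>s\}} .
$$
Thus $T'-\zeta\to0$ in mean square and $\Delta_N\to0$, a contradiction. ∎

## Appendix D: The comparison scheme

We write $Y\approx Y'$ if $\|(Y-Y')S\|_h\to0$ whenever $S$ is a product of a fixed number of factors $e^{ik\cdot\mathbf X}$ with bounded $k$. Each commutator $[X_j,X_l]$ is an average of one-copy operators, and $S\rho_hS^\dagger$ is a tensor power whose factor tends to $\rho(\theta_0)$. The commutators are therefore bounded, and the law of large numbers gives $[X_j,X_l]\approx2i\Omega_{jl}$ for $j,l\le p$.

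Let $k\in\mathbb R^n$ be bounded, with components beyond the first $p$ tending to zero. Differentiating in $s$ gives
$$
e^{isk\cdot\mathbf X}Xe^{-isk\cdot\mathbf X}\approx X+2s\,\Omega k, \tag{D1}
$$
where $\Omega$ acts on the first $p$ components. The difference of the two sides has norm at most $C|k|$, so (D1) may be averaged over Gaussian $k$.

*The cutoff.* Applying (D1) to (3.3), and integrating by parts in the Gaussian variable for the second relation, we find
$$
[X,A]\approx-2i\Omega\nabla_aA,\qquad \nabla_aA\approx\frac{(X-a)A+A(X-a)}{2R^2}.
$$
The first relation, the product rule and (2.3) prove (4.8). Together the two relations give
$$
(R^2+i\Omega)(X-a)A\approx(R^2-i\Omega)A(X-a).
$$
Put $\kappa=(R^2-|\Omega|)(R^2+|\Omega|)^{-1}$. Multiplying by $Q^{1/2}$ and using (2.3), we obtain
$$
Q^{1/2}\big[\kappa(X-a)A-A(X-a)\big]\approx0. \tag{D2}
$$

*The measurement.* We couple $X$ to pointers in the manner of Arthurs and Kelly [19]. Let $\varphi(k)$ be the unit vector of $L^2(\mathbb R^p)$ proportional to $\exp[-\frac12k^\top(|\Omega|+\epsilon)k]$. Define
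$$
(V_0\psi)(k)=\varphi(k)e^{-ik\cdot X}\psi,\qquad T_0=a+\kappa(i\nabla_k-a).
$$
The derivative of the exponential is
$$
i\nabla_ke^{-ik\cdot X}=e^{-ik\cdot X}\int_0^1e^{isk\cdot X}Xe^{-isk\cdot X}ds .
$$
Hence $\|i\nabla_kV_0-V_0X\|\le C_\epsilon$, and (4.6) follows from Lemma 1(i). By (D1),
$$
i\nabla_kV_0-V_0X\approx-i(|\Omega|+i\Omega+\epsilon)k\,V_0 . \tag{D3}
$$
Finally,
$$
\mathcal D_0(V_0A)=Q^{1/2}\kappa(i\nabla_kV_0-V_0X)A+V_0Q^{1/2}\big[\kappa(X-a)A-A(X-a)\big].
$$
By (2.3), (D2) and (D3), this is $\approx-i\epsilon Q^{1/2}\kappa k\,V_0A$. Since $\|Q\|\le2$, $\|\kappa\|\le1$ and $\int|k|^2\varphi^2dk\le p/(2\epsilon)$, we obtain (4.7). ∎

## Appendix E: Proof of Lemma 6

(i) If $\rho$ has ordered eigenvalues $q_i$, then $\|U(\rho)\|=\prod_iq_i^{\lambda_i}$. This equals $\prod_i\bar\lambda_i^{\lambda_i}$ times $\exp[-N\sum_i\bar\lambda_i\log(\bar\lambda_i/q_i)]$. Taking the trace in the definition of $c_\lambda$ and integrating over $|\rho-\bar\lambda|\le1/N$ gives $c_\lambda\ge N^{-C}\prod_i\bar\lambda_i^{\lambda_i}$. The claim follows from Pinsker's inequality.

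(ii) For a small Hermitian matrix $a$, consider $\int_{P>0}e^{-\operatorname{tr}P(1-a)}U(P)\,dP$. Evaluate it once with $P=s\rho$, and once with $P=(1-a)^{-1/2}P'(1-a)^{-1/2}$ and Schur's lemma. The result is
$$
\sum_{k\ge0}\frac{(N+d^2)_k}{k!}\,\mathcal T\big((\operatorname{tr}\rho a)^k\big)=\det(1-a)^{-d}\,U\big((1-a)^{-1}\big)
=\exp\sum_{k\ge1}\frac{J(a^k)+d\operatorname{tr}a^k}{k}, \tag{E1}
$$
where $(\cdot)_k$ is the rising factorial.

Replace $a$ by $sa/\sqrt N$, with $\operatorname{tr}\bar\lambda a=0$. This normalization loses nothing, since $\operatorname{tr}y=0$. On vectors of bounded height, and order by order in $s$, we obtain
$$
\mathcal T(e^{s\operatorname{tr}ya})=\exp\big[s\operatorname{tr}\hat ya+\tfrac12s^2\operatorname{tr}\bar\lambda a^2\big]+o(1).
$$
Powers of linear forms span all polynomials, so (ii) follows.

(iii) The first-order term of (E1) gives $\mathcal T(y)=\hat y+O(N^{-1/2})$ in operator norm. Hence $\Lambda\ge\frac12\operatorname{tr}\hat y^2$. The Casimir operator $\sum_{ij}J_{ij}J_{ji}$ equals $|\lambda|^2+\sum_{i<j}(\lambda_i-\lambda_j)$. On the space of weight $\lambda'$ this gives
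$$
\operatorname{tr}\hat y^2\ge2\bar\lambda\cdot(\lambda-\lambda')\ge c\,\mathcal N,
$$
because consecutive entries of $\bar\lambda$ are separated.

(iv) By the same Casimir formula, on the space of weight $\lambda'$,
$$
\sum_{i<j}J_{ij}^\dagger J_{ij}=\tfrac12(|\lambda|^2-|\lambda'|^2)+\mathcal N .
$$
The first term is nonnegative, and it is also at least $cN\mathcal N-\mathcal N^2$. The latter bound settles $1\le\mathcal N\le cN/2$. For larger heights the second term suffices. ∎

## References

[1] A. S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory* (North-Holland, 1982).

[2] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory* (Springer, 1981); A. W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, 1998), Ch. 10.

[3] E. Bagan, M. A. Ballester, R. D. Gill, A. Monras and R. Muñoz-Tapia, Optimal full estimation of qubit mixed states, Phys. Rev. A **73**, 032301 (2006).

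[4] R. D. Gill, Conciliation of Bayes and pointwise quantum state estimation, in *Quantum Stochastics and Information* (World Scientific, 2008), p. 239; arXiv:math/0512443.

[5] M. Hayashi and K. Matsumoto, J. Math. Phys. **49**, 102101 (2008).

[6] J. Kahn and M. Guţă, Commun. Math. Phys. **289**, 597 (2009).

[7] K. Yamagata, A. Fujiwara and R. D. Gill, Ann. Statist. **41**, 2197 (2013).

[8] Y. Yang, G. Chiribella and M. Hayashi, Commun. Math. Phys. **368**, 223 (2019); arXiv:1802.07587.

[9] A. Fujiwara and K. Yamagata, Ann. Statist. **51**, 1159 (2023); arXiv:2209.00832.

[10] M. Guţă and J. Kahn, Phys. Rev. A **73**, 052108 (2006); arXiv:quant-ph/0512075.

[11] A. Gilchrist, N. K. Langford and M. A. Nielsen, Phys. Rev. A **71**, 062310 (2005).

[12] A. S. Holevo, J. Multivariate Anal. **3**, 337 (1973); H. P. Yuen, R. S. Kennedy and M. Lax, IEEE Trans. Inf. Theory **21**, 125 (1975).

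[13] R. Demkowicz-Dobrzański, J. Kołodyński and M. Guţă, Nat. Commun. **3**, 1063 (2012).

[14] S. D. Personick, IEEE Trans. Inf. Theory **17**, 240 (1971).

[15] R. O'Donnell and J. Wright, Efficient quantum tomography, Proc. STOC 2016; arXiv:1508.01907.

[16] M. Keyl, Rev. Math. Phys. **18**, 19 (2006).

[17] L. D. Brown, Ann. Math. Statist. **42**, 855 (1971).

[18] C. M. Stein, Ann. Statist. **9**, 1135 (1981).

[19] E. Arthurs and J. L. Kelly, Bell Syst. Tech. J. **44**, 725 (1965).
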